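# DILATION TWO EMBEDDING OF QUADTREES AND OCTREES INTO ALL TWISTED HYPERCUBES WITH BOUNDED EXPANSION

Claude

*Autonomous unpublished manuscript*

## Abstract

Graph embeddings measure how well one interconnection network simulates another. Selmi, Zerarka and Cheriet give a dilation two embedding of a particular sub-quadtree, the complete ternary tree with $n>8$ levels, into the crossed cube of dimension $2n-4$. We show that neither the particular tree nor the particular crossing is needed, and that the dimension can be made optimal up to an additive constant. There is an absolute constant $\kappa$ such that every rooted tree with at most $2^{m-\kappa}$ vertices and at most eight children per vertex embeds with dilation two into every $m$-dimensional twisted hypercube, whatever its matchings. More generally, for each $D\ge2$, dilation $D$ and bounded expansion suffice for trees with at most $4^D/2$ children per vertex, and dilation $D-1$ does not. In contrast, we construct twisted hypercubes in which the $n\times n$ mesh needs dilation $\Omega(\log n/\log\log n)$ at bounded expansion.

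## 1. Introduction

A parallel machine runs a program efficiently when communicating tasks sit on nearby processors and few processors are idle. For a graph embedding, these two costs are the dilation and the expansion.

Quadtrees and octrees represent images and spatial data. Their shape depends on the data, so they are seldom complete. Selmi, Zerarka and Cheriet [1] study the particular sub-quadtree $PQT_n$, in which every internal vertex has lost one child. They embed it with dilation two into the crossed cube $CQ_m$ of Efe [2], with $m=2n-4$ for $n>8$. The expansion grows like $(4/3)^n$. Complete binary trees were already known to be subgraphs of their optimal crossed cubes [3].

More is known for the ordinary hypercube. Bhatt, Chung, Leighton and Rosenberg [4] embed all bounded-degree trees with bounded dilation and expansion. Monien and Sudborough [5] obtain dilation three with bounded expansion for binary trees. Heun and Mayr [6] treat graphs of bounded degree and treewidth in the optimal hypercube, with a larger constant dilation. For the complete ternary tree of height $h$, Choudum and Lavanya [7] obtain dilation two in dimension $\lceil1.6h\rceil+1$, towards Havel's conjecture that the optimal dimension suffices.

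The hypercube and the crossed cube are both built by repeatedly joining two smaller networks with a perfect matching. So are the Möbius cubes and the locally twisted cubes. With arbitrary matchings one obtains the *twisted hypercubes* [8], also called hypercube-like or bijective connection networks. In general they have no symmetry and no product structure. We know of no earlier embedding of arbitrary bounded-degree trees into all of them with bounded dilation and expansion.

This paper asks what can be simulated whatever the crossing is. We prove three results.

* **Trees (Theorem 1).** For each $D\ge2$, every tree with at most $4^D/2$ children per vertex embeds with dilation $D$ into every twisted hypercube whose dimension exceeds the optimal one by a constant $\kappa(D)$. The case $D=2$ covers all subtrees of quadtrees and octrees. For $PQT_n$ it gives dimension $n\log_23+O(1)\approx1.585n$, which improves both [1] and [7] for large $n$.
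* **Sharpness (Corollary 1).** For trees with at most $t$ children per vertex, where $4^{D-1}<t\le4^D/2$ and $D\ge2$, the dilation $D$ cannot be lowered. In particular, two is the exact value for octrees.
* **Meshes (Theorem 2 and Corollary 2).** Some twisted hypercubes cannot host meshes with bounded dilation and expansion. Consequently, for a minor-closed class, such embeddings into all twisted hypercubes exist for every degree bound exactly when the class has bounded treewidth.

Section 2 gives the definitions. Section 3 constructs and validates the embedding. Section 4 proves the lower bounds, and Section 5 concludes.

## 2. PRELIMINARIES

### 2.1. Definition 01

A *$t$-ary tree* is a finite rooted tree in which each vertex has at most $t$ children. It need not be complete or balanced. The tree $PQT_n$ is the complete 3-ary tree with $(3^n-1)/2$ vertices. A subtree is any connected subgraph, rooted at its highest vertex.

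### 2.2. Definition 02 [8]

A twisted hypercube of dimension $0$ is a single vertex. One of dimension $m\ge1$ consists of two disjoint twisted hypercubes of dimension $m-1$, not necessarily isomorphic, and a perfect matching between them. The edges of this matching have *dimension* $m$.

The $j$-dimensional twisted hypercubes that occur in this recursion are the *$j$-cells*. Each vertex $x$ has one neighbour $M_ix$ in each dimension $i$. The permutation $M_i$ exchanges the two halves of every $i$-cell.

### 2.3. Definition 03

An *embedding* of a graph $H$ into a graph $G$ is an injective map $f:V(H)\to V(G)$. It has *dilation $D$* if adjacent vertices have images at distance at most $D$. Its *expansion* is $|G|/|H|$, where $|\cdot|$ counts vertices.

### 2.4. Notations

Logarithms have base two. The set of vertices within distance $i$ of $Y$ is $N^i[Y]$.

Let $\omega=\omega_1\dots\omega_\ell$ be a binary word of length $|\omega|=\ell\le j$. Starting at $x$, apply $M_j$ if $\omega_1=1$, then $M_{j-1}$ if $\omega_2=1$, and so on. Call the resulting vertex $\pi_j(x,\omega)$. The following facts follow by induction on $\ell$.

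* **(P1)** For fixed $\omega$, the map $x\mapsto\pi_j(x,\omega)$ is a permutation. It moves $x$ by a distance at most the number of ones in $\omega$.
* **(P2)** For fixed $x$, the $2^\ell$ vertices $\pi_j(x,\omega)$ lie one in each $(j-\ell)$-cell of the $j$-cell of $x$. We call $\omega$ the *address* of that cell from $x$. One such cell contains another exactly when its address is a prefix of the other's.
* **(P3)** $\pi_j(x,\omega\omega')=\pi_{j-|\omega|}(\pi_j(x,\omega),\omega')$.

For a number $\theta\in(0,1)$, fixed in Lemma 1, put
$$W(s,w)=(s^\theta+w^\theta)^{1/\theta}\qquad(s\ge0,\ w>0).$$
This will be the weight of a subtree with $s$ vertices. Since $W\ge\max(s,w)$, a bound on total weight controls both the total size and the number of subtrees. The function $W$ is increasing, homogeneous of degree one and concave. Hence
$$\sum_{i=1}^hW(s_i,w)\le W\Big(\sum_{i=1}^hs_i,\ hw\Big).\tag{1}$$

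## 3. EMBEDDING TREES INTO ALL $m$-DIMENSIONAL TWISTED HYPERCUBES

Throughout this section, $D\ge2$ is fixed and $t=2^{2D-1}$. The construction has three parts:

* Embed the top of a subtree in a set of bounded size, its *territory*, so that the rest is spread evenly over smaller cells in expectation.
* Reserve disjoint territories that can be entered from anywhere with dilation two.
* Cut the tree recursively, and choose the local embeddings so that no cell is overloaded.

### 3.1. Dimension of the host

Any embedding of $T$ needs $m\ge\log|T|$. We use $m\ge\log|T|+\kappa$. The constants are chosen in the order $k,\lambda,\theta$ (Lemma 1), then $B,L,g$ (before Lemma 3), then $a,r,\kappa$ (Theorem 1). They depend only on $D$. We do not optimize them, and $\kappa$ is large.

### 3.2. Vertex embedding inside one territory

Spreading a tree by random bit flips in successive dimensions is an idea used by Leighton, Newman, Ranade and Schwabe [9]. Here we must also keep the map injective. A child that makes fewer than $D$ flips has a spare move with which to avoid collisions. A child that makes $D$ flips has none. We therefore call a word *rigid* if it has exactly $D$ ones.

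**Lemma 1.** There are an integer $k$, numbers $\lambda\in(1,2)$ and $\theta\in(0,1)$, and a probability distribution $p$ on a set $\Omega$ of nonempty binary words of length at most $k$, each with at most $D$ ones, such that:

(a) for every word $\eta$ of length at least $k$, the sum of $p(\omega)2^{|\omega|}$ over the prefixes $\omega\in\Omega$ of $\eta$ is $1$;

(b) every rigid $\omega\in\Omega$ ends in a one and has $p(\omega)\le1/t$;

(c) $\sum_\omega p(\omega)\,(t\lambda^{-|\omega|})^\theta\le1$.

**Proof.** Read independent fair bits until the $(D-1)$st one appears, at position $S$. With probability $\min(1,2^{S+1}/t)$, continue to the next one. Otherwise stop. Let $K$ be the number of bits read.

The continuation probability is always positive, and it is $1$ when $S\ge2D-2$. That event says that the first $2D-3$ bits contain at most $D-2$ ones, so it has probability $1/2$. Therefore
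$$\mathbb EK=2(D-1)+2\,\mathbb E\min(1,2^{S+1}/t)>2D-1=\log t.$$
Choose $k$ with $\mathbb E\min(K,k)>\log t$, and stop in any case after $k$ bits. Let $p$ be the law of the word read and $\Omega$ its support.

Given that the bits begin with $\eta$, the probability of stopping at its prefix $\omega$ is $p(\omega)2^{|\omega|}$. This proves (a). A rigid word ends at its $D$th one and has $|\omega|\ge S+1$. Thus $p(\omega)\le2^{-|\omega|}2^{S+1}/t\le1/t$, proving (b).

Finally, choose $\lambda\in(1,2)$ with $\mathbb E|\omega|\cdot\log\lambda>\log t$. As a function of $\theta$, the sum in (c) equals $1$ at zero and has negative derivative there. So (c) holds for small $\theta>0$. ∎

The next lemma adjusts $p$ to the size of the subtree.

**Lemma 2.** For all $s\ge0$ and $w>0$ there are $t$ random words of $\Omega$, each with the same law $p^*$, such that no rigid word occurs twice and
$$p^*(\omega)\,W(s,t\lambda^{-|\omega|}w)\le p(\omega)\,W(s,w)\qquad(\omega\in\Omega).\tag{2}$$

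**Proof.** Put $A=W(s,w)$, $A_\omega=W(s,t\lambda^{-|\omega|}w)$ and $p'(\omega)=p(\omega)A/A_\omega$. Lemma 1(c) gives $\sum p(\omega)A_\omega^\theta\le A^\theta$. The function $z^{-1/\theta}$ is convex and decreasing, so Jensen's inequality gives $\sum p'(\omega)\ge1$. Normalize $p'$ to a probability distribution $p^*\le p'$. Then (2) holds.

We have $A_\omega\ge\min(1,t\lambda^{-|\omega|})A$. Also $p(\omega)\le2^{-|\omega|}$ by Lemma 1(a). For rigid $\omega$, it follows that
$$t\,p^*(\omega)\le\max\big(t\,p(\omega),\ \lambda^{|\omega|}p(\omega)\big)\le1.$$
Partition a circle of length one into half-open arcs of lengths $p^*(\omega)$. Take $t$ equally spaced points, rotate them uniformly at random, and read off their arcs. Each word has law $p^*$, and a rigid arc contains at most one point. ∎

Choose a positive integer $B$ with $t^k\lambda^B\le2^{B-1}$. Put
$$L=t^{B+1}4^B+1,\qquad g=(L+B+1)^{DB}.$$
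For $j\ge L+B$, the *territory* $\Gamma_j(x)$ is the set of vertices reachable from $x$ by at most $DB$ edges with dimensions in $\{1,\dots,L\}\cup\{j-B+1,\dots,j\}$. It contains $x$, lies in the $j$-cell of $x$, and has at most $g$ vertices. Moreover, $y\in\Gamma_j(x)$ if and only if $x\in\Gamma_j(y)$.

A *top* of a tree is a subtree containing the root. The components left after its removal are *pieces*. Once the top is embedded, a piece is *attached in* a cell if the parent of its root is mapped into that cell.

**Lemma 3.** Let $I$ be a $t$-ary tree, $x$ a vertex, $L+B\le j\le m$ and $w>0$. There is a random top of $I$ with an embedding $f$ into $\Gamma_j(x)$, of dilation $D$, that maps the root to $x$ and leaves at most $g$ pieces. For a $(j-B)$-cell $C'$, let $Z(C')$ be the sum of $W(|Q|,w)$ over the pieces $Q$ attached in $C'$. Then
$$\mathbb EZ(C')\le2^{-B}\,W(|I|,2^{B-1}w).\tag{3}$$

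**Proof.** Put $b=j-B$. Define $c_u=t^{u+1}$ for $0\le u<k$, and $c_u=t^k\lambda^u$ for $u\ge k$. Thus $c_u\le t^k\lambda^u$ for all $u$. Let $s_v$ be the number of descendants of $v$ in $I$, including $v$.

**Rules.** Every placed vertex has a counter. The root is placed at $x$ with counter $B$. Process the placed vertices in breadth-first order. If $v$ has counter $0$, its children are not placed. If it has counter $u>0$, give words to its children using fresh randomness:

* If $u<k$, each child gets a uniformly random word of length one. These words are not rigid, since $D\ge2$.
* If $u\ge k$, the $i$th child gets the $i$th word of Lemma 2, applied with $s_v$ and $c_uw$.

A child with word $\omega$ gets counter $u-|\omega|$. Put $y=\pi_{b+u}(f(v),\omega)$. If $\omega$ is rigid, place the child at $y$. Otherwise place it at one of $M_1y,\dots,M_Ly$, chosen below.

By (P1), the dilation is at most $D$. The top has depth at most $B$, so its image lies in $\Gamma_j(x)$. It has at most $t^{B+1}$ vertices and leaves at most $t^{B+1}\le g$ pieces.

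**Injectivity.** The *fan* of a vertex $v$ with counter $u$ is
$$F(v)=\{\pi_{b+u}(f(v),\eta):\eta\in\{0,1\}^u\}.$$
It contains $f(v)$. Call the root and the vertices with non-rigid words *free*. Place each free vertex so that its fan avoids the fans of all earlier free vertices. Those fans contain at most $t^{B+1}2^B$ points. By (P1), each point excludes at most $2^B$ of the $L$ candidates, so a candidate remains.

By Lemma 1(b), no rigid word of $\Omega$ is a proper prefix of another. The rigid children of $v$ have distinct words. By (P2) and (P3), their fans are disjoint subsets of $F(v)\setminus\{f(v)\}$. Hence a free vertex and its descendants through rigid steps receive distinct points of its fan. So $f$ is injective.

**Expected weight.** Let $Z_v(C')$ be the contribution to $Z(C')$ of the pieces below $v$. Condition on the whole history at any time when $v$ has been placed, with counter $u$, but not yet processed. We prove by induction on $u$ that
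$$\mathbb EZ_v(C')\le2^{-u}W(s_v,c_uw).\tag{4}$$
All placed descendants of $v$ stay in its $(b+u)$-cell. We may therefore assume that $C'$ lies in that cell, with address $\eta\in\{0,1\}^u$ from $f(v)$.

**Base.** For $u=0$ there are at most $t$ pieces below $v$, and (4) follows from (1).

**Induction step.** The spare move has dimension at most $L\le b$, so it does not change the $b$-cell. By (P2), a child can contribute to $C'$ only if its word is a prefix of $\eta$.

If $u<k$, this has probability $1/2$. The induction hypothesis and (1) give
$$\mathbb EZ_v(C')\le\tfrac12\,2^{1-u}W(s_v,tc_{u-1}w)=2^{-u}W(s_v,c_uw).$$
If $u\ge k$, then $c_{u-|\omega|}\le\lambda^{-|\omega|}c_u$. Sum over the prefixes $\omega\in\Omega$ of $\eta$. The induction hypothesis, (1), (2) and Lemma 1(a) give
$$\begin{aligned}\mathbb EZ_v(C')&\le\sum_\omega p^*(\omega)\,2^{|\omega|-u}\,W(s_v,t\lambda^{-|\omega|}c_uw)\\&\le2^{-u}W(s_v,c_uw)\sum_\omega p(\omega)2^{|\omega|}=2^{-u}W(s_v,c_uw).\end{aligned}$$
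This proves (4). At the root it gives (3), since $c_B\le2^{B-1}$. ∎

### 3.3. Dilation two edge embedding between territories

In an unbalanced tree, a large subtree may hang below a part that has already been spread over small cells. We therefore reserve territories for all values of $j$ in advance. Two moves in a $j$-cell reach about $j^2$ vertices, so entrances of density $j^{-3/2}$ are enough, and these densities have a finite sum.

**Lemma 4.** Every nonempty vertex set $Y$ in a twisted hypercube of dimension $j\ge1$ satisfies
$$|N^2[Y]|\ge\frac{j^2|Y|}{\log^2\big((j+1)^2|Y|\big)}.$$

**Proof.** As in the hypercube, a set $S$ spans at most $\frac12|S|\log|S|$ edges. Indeed, if it has $s_0\le s_1$ vertices in the two halves, induction bounds the number of edges by
$$\tfrac12s_0\log s_0+\tfrac12s_1\log s_1+s_0\le\tfrac12(s_0+s_1)\log(s_0+s_1).$$
The last inequality says that the binary entropy satisfies $H_2(z)\ge2z$ for $z\le1/2$.

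The set $N^1[Y]$ spans at least $j|Y|/2$ edges, so $|N^1[Y]|\ge j|Y|/\log|N^1[Y]|$. Apply this twice and use $|N^2[Y]|\le(j+1)^2|Y|$. ∎

We use the Lovász local lemma [10] in the following form. Finitely many bad events are determined by independent variables, and each event $A$ has a charge $z_A\in(0,1)$. Suppose that $\Pr(A)\le z_A\prod(1-z_{A'})$ for every $A$, where the product runs over the other events sharing a variable with $A$. Then all bad events can be avoided.

**Lemma 5.** For every positive integer $a$ and all sufficiently large $r$, every twisted hypercube of dimension $m\ge r$ has sets of *entrances* $E_r,\dots,E_m$ such that:

(a) the territories $\Gamma_j(x)$, over all pairs $(x,j)$ with $x\in E_j$, are pairwise disjoint;

(b) if $C$ is a $j$-cell with $j\ge r$, and $Y\subseteq C$ has $|Y|\le2j^a$, then $|N^2[Y]\cap E_j|\ge2(t+1)|Y|$, with distances measured in $C$.

**Proof.** Put each $x$ in $E_j$ with probability $\varepsilon_j=j^{-3/2}$, independently for all pairs $(x,j)$. There are two kinds of bad event.

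*First kind.* Two distinct pairs $(x,j)$ and $(x',j')$ with intersecting territories are both chosen. Give this event charge $2\varepsilon_j\varepsilon_{j'}$. For fixed $x,j,j'$ there are at most $g^2$ choices of $x'$. So the total charge of these events involving $(x,j)$ is at most
$$2g^2\varepsilon_j\sum_{j'\ge r}\varepsilon_{j'}\le\varepsilon_j/100$$
when $r$ is large.

*Second kind.* Call $Y\subseteq C$ *linked* if it becomes connected when points at distance at most four in $C$ are joined. The maximal linked subsets of any set have disjoint sets $N^2[\cdot]$. It is therefore enough to prove (b) for nonempty linked $Y$. The bad event is that (b) fails for such a set.

Put $\mu=\varepsilon_j|N^2[Y]|$. For large $r$, Lemma 4 gives $\mu\ge j^{1/3}|Y|\ge4(t+1)|Y|$. By Chernoff's bound, the event has probability at most $e^{-\mu/8}$. Give it charge $e^{-\mu/16}$.

A graph of maximum degree $d$ has at most $(ed)^h$ connected $h$-sets through a given vertex. Hence at most $(e(j+1)^6)^h$ linked $h$-sets have $x\in N^2[Y]$. The total charge of these events involving $(x,j)$ is at most
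$$\sum_{h\ge1}\Big(e(j+1)^6e^{-j^{1/3}/16}\Big)^h\le\varepsilon_j/100$$
when $r$ is large.

Thus each variable $(x,j)$ carries total charge at most $\varepsilon_j/50$. Use $1-z\ge e^{-2z}$ for $0\le z\le1/2$. For an event of the first kind, the product in the local lemma is at least $e^{-2/25}>1/2$. For the second kind it is at least $e^{-\mu/25}$, and $\frac1{16}+\frac1{25}<\frac18$. The local lemma applies. ∎

Entrances must be assigned without knowing the later requests. The next lemma is due to Feldman, Friedman and Pippenger [11]. We include its short proof.

**Lemma 6.** Let a bipartite graph have parts $U$ and $X$, and let $d,h$ be positive integers. Suppose that every $Y\subseteq U$ with $|Y|\le2h$ has at least $2d|Y|$ neighbours. Requests arrive one at a time, each naming a vertex of $U$. If there are at most $h$ requests and no vertex is named more than $d$ times, then each request can be answered at once with an unused neighbour of the named vertex.

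**Proof.** Let $P$ be the set of used vertices, $d_y$ the number of requests answered at $y$, and $N(Y)$ the set of neighbours of $Y$. The function
$$\phi(Y)=|N(Y)\setminus P|-\sum_{y\in Y}(d-d_y)$$
is submodular. We maintain $\phi(Y)\ge0$ for $|Y|\le2h$, which holds initially. Call such a set *tight* if $\phi(Y)=0$. Since $\phi(Y)\ge d|Y|-h$, tight sets have size at most $h$. By submodularity, a union of tight sets is then tight.

When $y$ is named, let $Y_0$ be the union of the tight sets not containing $y$. Since $\phi(Y_0\cup\{y\})\ge0$ and $d_y<d$, some neighbour $x$ of $y$ lies outside $P\cup N(Y_0)$. Answer with $x$. This leaves $\phi$ unchanged on sets containing $y$ and on tight sets. On any other set it lowers $\phi$ by at most one. ∎

### 3.4. Embedding of the whole tree

**Theorem 1.** For every integer $D\ge2$ there is a constant $\kappa=\kappa(D)$ such that every $(4^D/2)$-ary tree $T$ with $|T|\le2^{m-\kappa}$ embeds with dilation $D$ into every twisted hypercube of dimension $m$.

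**Proof.** Put $a=6+\lceil3/\theta\rceil$. Let $r\ge L+B$ be large enough for Lemma 5 and for the estimates below, and put $\kappa=r+B$. Passing to a cell loses fewer than $B$ dimensions. We may thus assume that $m\equiv r\pmod B$ and $|T|\le2^{m-r}$. The *levels* are $j=r,r+B,\dots,m$. Define
$$n_j=r^62^{j-r},\qquad\sigma_j=n_j/j^6,\qquad w_j=n_j/j^a,\qquad W_j(Q)=W(|Q|,w_j).$$
For large $r$ we have $\sigma_j\ge1$ at every level, and $2^{B-1}w_{j-B}\le w_j$ at every level $j>r$. Also
$$W_m(T)\le2^{1/\theta}n_m/r^6\le n_m/2.\tag{5}$$

Fix entrances as in Lemma 5. In each cell $C$ of each level $j$, join every vertex to the entrances of $E_j$ within distance two in $C$. Run the rule of Lemma 6 on this bipartite graph, with $d=t+1$ and $h=j^a$.

**Cutting.** At level $j>r$, we divide a piece $Q$ into subtrees called *items*. If $|Q|<\sigma_j$, then $Q$ is one item. Otherwise, repeatedly remove a lowest vertex having at least $\sigma_j$ remaining descendants (itself included), together with those descendants. Merge any final remainder with the last subtree removed. The items then have between $\sigma_j$ and $(t+2)\sigma_j$ vertices.

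An item $I$ with $|I|\ge\sigma_j$ has
$$W_j(I)\le(1+j^{-3})^{1/\theta}|I|\le(1+j^{-2})|I|.$$
So in both cases
$$\sum_IW_j(I)\le(1+j^{-2})W_j(Q),\qquad w_j\le W_j(I)\le2(t+2)\sigma_j.\tag{6}$$

**The procedure.** We define $\mathrm{Embed}(Q,C)$ for a piece $Q$ attached in a cell $C$ of level $j$. It places all of $Q$ inside $C$.

If $j=r$, take the vertices of $Q$ from the top down. For each, make a request in $C$ naming its parent's image, and place it at the entrance received.

If $j>r$, cut $Q$ and treat its items from the top down. For each item $I$:

1. Make a request in $C$ naming the image of the parent of its root. Let $x$ be the entrance received.
2. Embed a top of $I$ in $\Gamma_j(x)$ by one outcome of Lemma 3, with $w=w_{j-B}$. The outcome is chosen below.
3. For each remaining piece $Q'$ of $I$, call $\mathrm{Embed}(Q',C')$, where $C'$ is the $(j-B)$-cell in which it is attached.

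Each item is completely placed in $C$ before the next begins, so step 1 is well defined. To start, give the root of $T$ an imaginary parent at any vertex, and call the procedure on $T$ and the whole host.

**Choice of the outcome.** Regard the numbers $Z(C')$ of Lemma 3 as a vector $Z_I$, indexed by the $2^B$ cells $C'\subset C$. By (3) and (1),
$$\mathbb EZ_I(C')\le2^{-B}W_j(I),\qquad\|Z_I\|_2\le\|Z_I\|_1\le gW_j(I).$$
Let $\Delta_C$ be the sum of $Z_{I'}-\mathbb EZ_{I'}$ over the items $I'$ already treated in $C$, in all calls. For the new item,
$$\mathbb E\|\Delta_C+Z_I-\mathbb EZ_I\|_2^2\le\|\Delta_C\|_2^2+g^2W_j(I)^2.$$
Choose an outcome that does not exceed this expectation. Then at all times
$$\|\Delta_C\|_2^2\le g^2\sum_IW_j(I)^2.\tag{7}$$

**Loads.** The *load* of a cell $C$ of level $j$ is the sum of $W_j(Q)$ over the calls $\mathrm{Embed}(Q,C)$ made so far. Put
$$\beta_j=\tfrac12+2\sum_{i>j}i^{-2}\le\tfrac34,$$
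where the sum is over all integers $i>j$. We show by downward induction on the level that, at any time, every load at level $j$ is at most $\beta_jn_j$.

**Base.** For $j=m$, this follows from (5).

**Induction step.** Suppose the bound holds for a cell $C$ of level $j>r$. By (6), its items have total weight at most $(\beta_j+j^{-2})n_j\le n_j$. By (6) and (7),
$$\|\Delta_C\|_2\le g\sqrt{2(t+2)\sigma_jn_j}=g\sqrt{2t+4}\;j^{-3}n_j\le j^{-2}n_{j-B}$$
when $r$ is large. Therefore each $(j-B)$-cell in $C$ has load at most
$$2^{-B}(\beta_j+j^{-2})n_j+\|\Delta_C\|_2\le(\beta_j+2j^{-2})n_{j-B}\le\beta_{j-B}n_{j-B}.$$

**Validation.** A cell of level $j>r$ receives at most $n_j/w_j=j^a$ requests, one for each item. A cell of level $r$ receives at most $n_r=r^6\le r^a$, one for each vertex.

Each entrance is used at most once, the territories are disjoint, and the map is injective within each territory. So the partial map is always injective. Consequently, no host vertex is named more than $t+1$ times, counting the imaginary parent. By Lemma 6, every request is answered, and the procedure places all of $T$.

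An edge of $T$ either leads to an entrance, and has length at most two, or belongs to a top from Lemma 3, and has length at most $D$. ∎

Taking $D=2$ and $T=PQT_n$ gives a dilation two embedding into $CQ_m$ with $m=\lceil n\log3\rceil+\kappa(2)$.

## 4. LIMITS OF THE EMBEDDING

### 4.1. The number of children

Let $\delta(t)$ be the least $D$ for which, for some $\kappa$ and all $m$, every $t$-ary tree with at most $2^{m-\kappa}$ vertices embeds with dilation $D$ into every twisted hypercube of dimension $m$.

**Corollary 1.** For $t\ge3$,
$$\lceil\log_4t\rceil\le\delta(t)\le\lceil\log_4(2t)\rceil.$$
In particular, $\delta(t)=D$ whenever $D\ge2$ and $4^{D-1}<t\le4^D/2$.

**Proof.** The upper bound is Theorem 1. The lower bound is the classical volume argument in the ordinary hypercube. Suppose $t>4^D$, and embed the complete $t$-ary tree $T$ of depth $h$ with dilation $D$ in dimension $m$. Then $m\ge h\log t$. The image lies in a Hamming ball of radius $Dh\le\alpha m$, where $\alpha=D/\log t<1/2$. Thus $|T|\le2^{H_2(\alpha)m}$ with $H_2(\alpha)<1$. So $m-\log|T|$ tends to infinity with $h$. ∎

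### 4.2. Links between neighbouring leaves

Image algorithms often link neighbouring pixels. The leaves of a complete quadtree then form a mesh. A mesh whose side is a power of two is a spanning subgraph of a hypercube. We show that other matchings can destroy this property, even when a large dilation is allowed. The construction adapts the switching argument of Erdős and Sachs [12].

**Lemma 7.** There are twisted hypercubes $G_m$, one for each dimension $m$, in which every cycle of length $\ell$ and highest dimension $j$ satisfies $2^j\le4j^\ell$.

**Proof.** Build $G_j$ from two copies of $G_{j-1}$. The cases $j\le2$ are immediate. For larger $j$, choose the matching to maximize the least length $\ell$ of a cycle through a matching edge. Subject to this, minimize the number of such cycles of length $\ell$.

Suppose that $4j^\ell<2^j$, and let $xx'$ be a matching edge on one of these cycles. At most $2j^\ell<2^{j-1}$ vertices lie within distance $\ell-1$ of $\{x,x'\}$. So some matching edge $yy'$ has both ends at distance at least $\ell$ from $\{x,x'\}$. Take $x$ and $y$ in the same half, and replace these two edges by $xy'$ and $yx'$.

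Consider a cycle of length at most $\ell$ using a new edge. Its old edges cannot contain a path from $\{x,x'\}$ to $\{y,y'\}$. So it uses both new edges and contains a path from $x$ to $x'$ of length at most $\ell-3$. With $xx'$, this path formed a cycle shorter than $\ell$ before the switch, which is impossible.

The switch therefore destroys a shortest cycle through the matching and creates none of length at most $\ell$. This contradicts the choice of the matching. ∎

Recall that a *tree decomposition* assigns bags of vertices to the nodes of a tree, so that each edge lies in a bag and the bags containing any given vertex form a nonempty subtree. The *treewidth* is the least possible maximum bag size, minus one. The $n\times n$ mesh has treewidth $n$ for $n\ge2$ [13].

**Theorem 2.** If $n\ge2$ and the $n\times n$ mesh embeds into $G_m$ with dilation $D$, then
$$D\ge\frac{\log(n/4)}{5\log(m+1)}.$$
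In particular, $D=\Omega(\log n/\log\log n)$ when $m=O(\log n)$.

**Proof.** Let $f$ be the embedding, and route every mesh edge along a path of length at most $D$. Put $q=\min(m,\lfloor\log(4m^{4D})\rfloor)$. By Lemma 7, every cycle of length at most $4D$ lies in a $q$-cell.

Contract each $q$-cell to a vertex, discarding its internal edges and keeping parallel edges. Let $R$ be the resulting multigraph and $\widetilde R$ its universal covering tree.

Every closed walk of length at most $4D$ in $G_m$ has a contractible image in $R$. Indeed, a shortest nontrivial closed subwalk is either one edge traversed forth and back, or a cycle inside a $q$-cell. Remove it and use induction on the length.

In particular, the routes around each unit square of the mesh have a contractible image. The mesh with its squares filled is simply connected, so all routes lift consistently. That is, there are nodes $\tilde f(v)$ of $\widetilde R$ such that the route of each edge $uv$ lifts to a walk from $\tilde f(u)$ to $\tilde f(v)$.

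Put $v$ in the bag of a node $\tau$ if the lifted route of some edge at $v$ visits $\tau$. The nodes whose bags contain $v$ form a union of walks from $\tilde f(v)$, hence a subtree. The ends of each edge share a bag. This is a tree decomposition of the mesh.

If $v$ is in the bag of $\tau$, then $f(v)$ is within distance $D$ of the $q$-cell below $\tau$. Since $f$ is injective, each bag has at most $2^q(m+1)^D$ vertices. Hence $n\le4(m+1)^{5D}$. ∎

The same bound holds for every graph containing the mesh, such as the pyramid.

**Corollary 2.** For a minor-closed class $\mathcal C$ of graphs, the following are equivalent.

(a) $\mathcal C$ has bounded treewidth.

(b) For every $d$ there are $D$ and $\kappa$ such that, for all $m$, every graph in $\mathcal C$ with maximum degree at most $d$ and at most $2^{m-\kappa}$ vertices embeds with dilation $D$ into every twisted hypercube of dimension $m$.

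**Proof.** Assume (a), and let $H\in\mathcal C$ have maximum degree at most $d$. By a theorem in Ding and Oporowski [14], $V(H)$ has a partition whose quotient graph is a forest and whose parts have size at most $z$, where $z$ depends only on $d$ and the treewidth.

Choose one representative in each part and join it to the rest of that part. Join the representatives of adjacent parts, and connect the resulting components along a path. This gives a tree on $V(H)$ of maximum degree at most $z(d+1)+2$. The ends of every edge of $H$ are within distance three in this tree. Theorem 1 now gives (b).

If (a) fails, the grid minor theorem [15] says that $\mathcal C$ contains every square mesh. Theorem 2 then contradicts (b) for $d=4$. ∎

## 5. Conclusion

The recursive matching structure alone is enough to embed all quadtrees and octrees with dilation two and bounded expansion. Lemma 3 spreads a subtree from one territory, Lemmas 5 and 6 connect the territories, and Theorem 1 balances the cells. For $PQT_n$, this reduces the expansion from order $(4/3)^n$ to a constant. Theorem 2 shows that the same structure is not enough for meshes.

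Two questions remain open. We have not reached the optimal dimension itself, and it would be interesting to obtain expansion $1+o(1)$ in every twisted hypercube. Also, Corollary 1 leaves two possible values of $\delta(t)$ when $4^D/2<t\le4^D$. In particular, we do not know whether dilation one suffices, at bounded expansion, for ternary trees or quadtrees in every twisted hypercube.
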